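# Counterfactual Interleaving Favors the Incumbent Algorithm under Pacing

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual interleaving is a standard design for seller-side experiments. Zhu et al. (2024) showed that pacing makes it underestimate uniformly beneficial treatments. We ask what it reports when a treatment moves traffic among sellers, and find that the size of the treatment group can determine the verdict. We work in a fluid model with logit competition and no position conflicts.

When two algorithms differ by exchangeable seller-level errors, the true effect is zero, yet a small treatment group loses under every smooth, positive, decreasing pacing rule. In a stationary market with power-law pacing and no reserve, *every* ranking change that reallocates impressions is reported as a long-run loss below a treated fraction that we determine sharply. At a 10% allocation, this covers all changes that alter relative scores by a factor of at most nine. With a reserve, a boost that benefits every seller can be reported as a loss arbitrarily close to 100%, at any allocation. For small experiments, these losses persist when conflicts are resolved. We also recover the true effect from the experiment's logs within the model.

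## 1 Introduction

Platforms that match users with sellers often need to know how a new ranking algorithm affects the sellers. Counterfactual interleaving (Ha-Thuc et al., 2020; Nandy et al., 2021) is designed for this purpose. Both algorithms rank all sellers, and each seller is placed where its own algorithm puts it. If sellers carry no state and positions do not conflict, each seller is served exactly as it would be after a launch.

Pacing gives sellers a state, because a seller's score is lowered as its consumption grows. Zhu et al. (2024) proved that interleaving then underestimates treatments that raise all outcomes, or all scores by a common factor. They also described an experiment at Tencent, with 10% of ads in each group, in which a promising treatment appeared to lose 21–27% on three metrics.

Many ranking changes are not uniform. A retrained model prefers some sellers and demotes others, and a cold-start boost moves traffic to newcomers. This leads to our question: **if a treatment only reallocates traffic, which algorithm does interleaving declare the winner?**

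One might expect errors of either sign, depending on the treatment. Instead there is a systematic force against the smaller arm. Consider a seller that the treatment likes but that is served by the control. It receives little traffic, so its pacing multiplier stays high. In the treatment ranking it has both a high score and a high multiplier, and it wins repeatedly. Those wins are never displayed, so pacing never slows it down. Treated sellers face a rival that would not exist after a launch. The control ranking has such rivals too, but they come from the treatment group, which is small.

Our contributions are as follows. They concern the fluid logit model of Section 4, which ignores position conflicts as Zhu et al. do.

1. For two algorithms that differ by exchangeable seller-level errors, we prove that a small treatment group loses at any fixed horizon, under any smooth, positive, decreasing pacing rule. With one request class and time-invariant scores and outcomes, the minority always loses. The true effect is zero, and the naive design reports it correctly (Theorem 1).
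2. For stationary markets with power-law pacing and no reserve, we drop all symmetry. We give an exact identity for the long-run bias in impressions, and the sharp allocation threshold below which every reallocation of bounded spread loses (Theorem 2).
3. With power-law pacing and a reserve, we show that no allocation is safe: a launch that benefits every seller can be reported as a nearly total loss (Theorem 3).
4. We extend the losses in small experiments to actual conflict resolution, extend the first result to other convex response curves for small allocations, and give an exact correction (Propositions 2–4).

Section 2 discusses earlier work and Section 3 describes the designs. Section 4 contains the model and results, Section 5 gives numerical examples, and Section 6 concludes. Proofs are in Appendix A.

## 2 Related Literature

### 2.1 Interference in Experiments

The closest work is Zhu et al. (2024), whose pipeline and estimator we adopt. Their theorems bound the estimator from above for uniform treatments. In our model a common boost is attenuated but never reversed (Proposition 1), so the losses studied here are a separate phenomenon.

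Wang and Ba (2023) showed that even-odds tie-breaking can penalize the smaller group. That bias comes from position conflicts, whereas ours arises without them. Johari et al. (2022) analyzed experiments through mean-field logit markets, an approach we follow. Zhan et al. (2024) used a logit exposure model to debias creator-side experiments.

Wrong signs are known in other designs. Dhaouadi et al. (2023) found them in price experiments. Johari et al. (2024) analyzed sign-consistent treatments under customer randomization and gave numerical failures for other treatments. We determine the sign of the error for whole classes of non-monotone treatments.

Budget splitting (Liu et al., 2021) and two-sided isolation avoid shared states. Their remaining biases and costs are studied by Liao et al. (2024) and Shen et al. (2026).

### 2.2 Feedback Loops in Recommendation Systems

Shared training data also couples the arms of an experiment (Si, 2023). Li et al. (2025) showed that it can reverse a comparison of bandit algorithms. The paper on algorithm adaptation bias (arXiv:2509.00199) argues that partial rollouts tend to favor the incumbent, because the data adapts to it. Our mechanism involves no learning.

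Power-law pacing with exponent one is the proportional-fair rule. Kushner and Whiting (2004) analyzed that rule through monotone differential equations, which we also use.

## 3 Seller-Side Experiments

**Naive seller-side experiments.** Each seller is scored by its own group's algorithm, and all scores enter one ranking.

**Counterfactual interleaving design.** The treatment algorithm scores all sellers to form Ranking T, and the control algorithm does so to form Ranking C. Both read the same pacing state, the seller's actual consumption. A treated seller is displayed when it tops Ranking T, and every other seller when it tops Ranking C. Except in Proposition 2, we ignore the requests' capacity when the two rankings make conflicting claims.

Implementations often leave most sellers in an "other" group. We take that group to remain on the production algorithm, so it counts as control. Throughout, $p$ is the treated fraction of *all* sellers. A 10%/10%/80% split has $p=0.1$, although the two measured groups have equal size.

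## 4 A Model for Interleaving under Treatments That Reallocate Traffic

### 4.1 Recommendation System Pipeline

There are $N$ sellers of finitely many types, and type $k$ makes up a fraction $m_k>0$. Requests belong to finitely many classes, and class $x$ arrives at rate $N\mu_x(t)$ during $[0,H]$. Algorithm $E\in\{T,C\}$ gives seller $i$ of type $k$ the score

$$r_i^E=\hat e_k^E(x,t)\,\psi_k(S_i(t))\,\xi_i .$$

Here $S_i$ is cumulative consumption and $\psi_k$ is the pacing rule. The reserve has score $NR_x(t)\xi_0$. The $\xi$'s are independent unit Fréchet variables, drawn for each request and shared by the two rankings. Each competitor therefore tops a ranking with probability proportional to its coefficient of $\xi$. A display adds $e_k(x,t)$ to consumption, which is also the metric. States move at their expected rates.

**Assumption 1.** The functions $\mu_x,e_k,\hat e^E_k$ are continuous and positive, and $R_x$ is continuous and nonnegative. Type $k$ starts at $s_k$. On $[s_k,\infty)$, the rule $\psi_k$ is positive and continuously differentiable, with $\psi_k'<0$.

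Treat a fraction $p$ of each type. Sellers of one type in one arm then share a state, and interleaving follows

$$\frac{dS_k^E}{dt}=\psi_k(S_k^E)\sum_x\frac{\mu_x\,e_k\,\hat e_k^E}{Z_x^E},\qquad
Z_x^E=R_x+\sum_j m_j\hat e_j^E\big[p\,\psi_j(S_j^T)+(1-p)\,\psi_j(S_j^C)\big].\tag{1}$$

These equations make sense for every $p\in[0,1]$. Global treatment $S^{GT}$ is $S^T$ at $p=1$, and global control $S^{GC}$ is $S^C$ at $p=0$. The global treatment effect and its estimator are

$$\mathrm{GTE}=\sum_k m_k\big(S_k^{GT}(H)-S_k^{GC}(H)\big),\qquad
\widehat{\mathrm{GTE}}(p)=\sum_k m_k\big(S_k^{T}(H)-S_k^{C}(H)\big).$$

Under independent assignment with probability $p\in(0,1)$, the usual estimator converges to $\widehat{\mathrm{GTE}}(p)$ in probability and in mean as $N\to\infty$.

As a baseline, we record what happens to a common boost. The upper bound is the analogue of Theorem 3 of Zhu et al.

**Proposition 1.** *Under Assumption 1, if $\hat e^T=a\hat e^C$ for a constant $a\ge1$, then $0\le\widehat{\mathrm{GTE}}(p)\le\mathrm{GTE}$.*

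### 4.2 Testing Two Equally Good Algorithms

Suppose the two algorithms are separately trained models whose seller-level errors have the same law.

**Assumption 2.** The scores are $\hat e_k^C=\alpha_kv_k(x,t)$ and $\hat e_k^T=\beta_kv_k(x,t)$, with positive constants $\alpha_k,\beta_k$ that differ for some $k$. There is an involution $k\mapsto\bar k$ that preserves $m,v,e,\psi,s$ and satisfies $(\alpha_{\bar k},\beta_{\bar k})=(\beta_k,\alpha_k)$.

**Theorem 1.** *Under Assumptions 1 and 2, fix any $H>0$. Then $\mathrm{GTE}=0$, the naive design reports $0$ for every $p$, and $\widehat{\mathrm{GTE}}(1-p)=-\widehat{\mathrm{GTE}}(p)$. Moreover:*

1. *If there is one request class and $v_k,e_k$ are constant in time, then $\widehat{\mathrm{GTE}}(p)<0$ for every $p<1/2$.*
2. *In general, there is $p_0>0$ such that $\widehat{\mathrm{GTE}}(p)<0$ for every $p<p_0$. If each $\psi_k$ is an exponential $e^{-\kappa_ks}$ or a power $s^{-\gamma_k}$, one can take $p_0=1/(1+A)$, where $A=\max_k\beta_k/\alpha_k$.*

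Thus a platform running the first model rejects the second, and a platform running the second rejects the first. Interleaving was introduced to remove the bias of the naive design, but here it creates a bias that the naive design does not have.

### 4.3 Testing an Arbitrary Reallocation

We now allow any change in scores, including changes that vary across requests.

**Assumption 3.** The rates $\mu_x$ and scores $\hat e^E_k(x)$ are positive and constant in time, with $\sum_x\mu_x=1$. The metric is impressions, so $e_k=1$. Pacing is $\psi_k(s)=s^{-\gamma}$ with $\gamma>0$ and $s_k>0$. The reserve is $R_x(t)=R_x(1+t)^{-\gamma}$.

Equivalently, the reserve is constant and pacing responds to average consumption $S/(1+t)$. Seller-specific target rates can be absorbed into the scores.

**Lemma 1.** *Under Assumption 3, $S_k^E(t)=tY_k^E+O(1)$, where $Y$ is the unique positive solution of*

$$(Y_k^E)^{1+\gamma}=\sum_x\frac{\mu_x\hat e_k^E(x)}{z_x^E},\qquad
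z_x^E=R_x+\sum_jm_j\hat e_j^E(x)\big[p(Y_j^T)^{-\gamma}+(1-p)(Y_j^C)^{-\gamma}\big].\tag{2}$$

Write $Y^{GT},Y^{GC}$ for the rates under the two launches, and let $\delta(p)=\lim_{H\to\infty}\widehat{\mathrm{GTE}}(p)/H$. A treatment *reallocates* if $Y^{GT}\ne Y^{GC}$. It has *spread at most $L$* if, within each request class, $\hat e_k^T/\hat e_k^C$ varies across types by a factor of at most $L>1$. Define

$$f(u)=u^{1+\gamma}-1-(1+\gamma)(u-1),\qquad \tilde f(u)=u^{-\gamma}-1+\gamma(u-1).$$

Both functions are positive except at $u=1$. Finally, set

$$p^*(L,\gamma)=\frac{f(u_L)}{f(u_L)+\tilde f(u_L)},\qquad u_L=L^{-1/(1+\gamma)}.$$

**Theorem 2.** *Suppose Assumption 3 holds with $R=0$. Then $\mathrm{GTE}=0$ for every treatment and horizon. Moreover:*

1. *With $u_k=Y_k^T/Y_k^C$,*
$$(1+\gamma)\,\delta(p)=\sum_km_kY_k^C\big[p\,\tilde f(u_k)-(1-p)f(u_k)\big].\tag{3}$$
2. *Every reallocating treatment of spread at most $L$ has $\delta(p)<0$ for $p\le p^*$, and $\delta(p)>0$ for $p\ge1-p^*$.*
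3. *The threshold is sharp: for each $p>p^*$, some market and treatment of spread at most $L$ have $\delta(p)>0$. Also $1/(1+L)\le p^*<1/2$, and $p^*(L,1)=1/(1+\sqrt L)$.*
4. *Let $g=Y^{GC}$, and let $q_k$ be the rate at which a type-$k$ seller would top Ranking T at the long-run global-control states. Then*
$$\delta(0)=\sum_km_k\,g_k^{\gamma/(1+\gamma)}q_k^{1/(1+\gamma)}-1.$$

The two sums in (3) measure the pressure that undisplayed winners put on each arm. The pressure on an arm is weighted by the size of the *other* arm. At $p=0.1$, every reallocation of spread at most $9$ loses, whatever $\gamma$ is. Under proportional-fair pacing this extends to spread $81$.

Part 4 says that $1+\delta(0)=\exp(-\frac{\gamma}{1+\gamma}D)$, where $D$ is the Rényi divergence of order $1/(1+\gamma)$ of the shares $(m_kq_k)$ from $(m_kg_k)$. A small experiment therefore measures how much the algorithms disagree and reports the disagreement as damage. This number can be computed before any seller is treated.

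**Remark 1.** The restriction to the long run is needed. Let $g^0_k,q^0_k$ be the initial winning rates in Rankings C and T, and let $\kappa_k=-\psi_k'(s_k)/\psi_k(s_k)$. In the setting of Theorem 2,

$$\widehat{\mathrm{GTE}}(p)=-\frac{H^2}{2}\sum_km_k\kappa_k(q^0_k-g^0_k)\big((1-p)q^0_k+pg^0_k\big)+o(H^2)\quad\text{as }H\to0.$$

This is positive for a small shift of traffic toward types with smaller $\kappa_kg_k^0$.

### 4.4 Testing a Boost That Helps Every Seller

By Theorem 1, an even split cancels the bias for exchangeable algorithms. It does not do so in general, even when the treatment has no losers.

**Theorem 3.** *Fix $\gamma>0$, $p\in[0,1)$ and $\varepsilon>0$. There is a market satisfying Assumption 3, with two types and one request class, in which:*

- *the treatment raises every score;*
- *$Y_k^{GT}>Y_k^{GC}$ for both types, and a launch raises long-run seller impressions by 50%;*
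- *the experiment reports $\sum_km_kY_k^T<\varepsilon\sum_km_kY_k^C$.*

The treatment is a cold-start boost. The newcomers that remain under control stay almost unexposed, so in Ranking T they carry both the boost and a very large multiplier. They block all treated sellers. The treatment differs from the one in Proposition 1 only in that the boost varies across sellers.

Table 1 collects the results.

**Table 1.** What interleaving reports under pacing.

| Treatment | Setting | True effect | Report |
|---|---|---|---|
| Common boost | Assumption 1 | nonnegative | between zero and the truth |
| Equally good algorithm | Assumptions 1 and 2 | zero | loss for small $p$ |
| Reallocation of spread $\le L$ | Assumption 3, no reserve | zero | long-run loss for $p\le p^*$ |
| Uneven boost helping everyone | Assumption 3 | $+50\%$ | can approach $-100\%$ |

### 4.5 Position Conflicts, Other Response Curves, and a Correction

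**Position conflicts.** Suppose each request has one slot. Put fractions $p$ and $c$ of each type in the treatment and control groups, and leave the rest on the control algorithm. Consider any merging rule that is symmetric among sellers of the same type and group, and that departs from Section 3 in only two ways:

- If a treated seller tops Ranking T and a control-group seller tops Ranking C, one of them is dropped.
- If a treated seller tops either ranking, the other group may be served arbitrarily.

**Proposition 2.** *Under Assumption 1, with $N\ge3$ and $p+c\le1/2$, the difference between the two groups' mean outcomes is $\widehat{\mathrm{GTE}}(0)+O(p+c)$. The constant does not depend on $N$ or on the merging rule.*

Hence the losses at $p=0$ in Theorems 1–3 occur in all sufficiently small experiments, however ties are broken. For Theorems 2 and 3, one first fixes a large $H$.

**Other response curves.** In (1), a seller with paced score $r$ wins at a rate proportional to $r/Z$. Replace this ratio by $\varphi(r/Z)$, and let $Z$ be the cutoff at which $\varphi(R/Z)$ and the average of $\varphi(r/Z)$ over sellers sum to one.

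**Proposition 3.** *Let $\varphi\in C^1[0,\infty)$ with $\varphi(0)=0$ and $u\varphi'(u)$ strictly increasing. Under Assumptions 1 and 2, $\mathrm{GTE}=0$ and $\widehat{\mathrm{GTE}}(p)<0$ for all sufficiently small $p$.*

The condition says that the winning rate is convex in the log score, as is typical when winning is a tail event. This convexity is what fixes the sign.

**Detecting and removing the bias.** An A/A test cannot reveal the problem, since its two rankings agree. Theorem 1 suggests a better placebo: perturb both algorithms by independent seller-level multipliers with the same law.

In the logit model the bias can also be removed. Let $I_k^E(x,t)$ and $O_k^E(x,t)$ be the impression and outcome rates of a type-$k$ seller in arm $E$. Let $NJ^E(x,t)$ be the rate at which the reserve tops Ranking $E$.

**Proposition 4.** *Under Assumption 1, the solution of*

$$\frac{d\tilde S_k}{dt}=\sum_x\frac{\mu_x\,O_k^E\,w_k}{J^E+\sum_jm_jI_j^Ew_j},\qquad w_k=\frac{\psi_k(\tilde S_k)}{\psi_k(S_k^E)},\qquad \tilde S_k(0)=s_k,$$

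*is $S^{GT}$ for $E=T$ and $S^{GC}$ for $E=C$.*

This is self-normalized importance weighting, run forward through the pacing rule. Such reweighting of logs is standard (Bottou et al., 2013). The statement concerns fluid rates, and we do not analyze sampling error.

## 5 Numerical Results

Table 2 shows two markets with $\gamma=1$ and two equally numerous types. The entries come from equations (6) in the appendix.

- In Market A there is no reserve, and the treatment changes the types' traffic shares from $(2/3,1/3)$ to $(1/3,2/3)$.
- In Market B, a launch raises newcomers from 0.5% to 5% of traffic and established sellers from 49.5% to 50%. The reserve takes the rest.

**Table 2.** True and reported long-run relative effects on impressions.

| | Truth | $p\to0$ | $p=0.1$ | $p=0.25$ | $p=0.5$ | $p=0.9$ |
|---|---|---|---|---|---|---|
| Market A | 0% | −18.4% | −14.4% | −8.9% | 0% | +16.8% |
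| Market B | +10% | −8.8% | −7.4% | −5.1% | −0.9% | +7.1% |

Double-digit errors thus need no extreme parameters. The Tencent experiment involved a calibration loop outside our model, so we do not claim to explain its figures.

## 6 Conclusion

Under pacing, a counterfactual ranking contains winners that are never displayed and so never slowed down. In the settings studied here, they penalize a small treatment group and can reverse the verdict. Equal-sized measured groups give no protection when the remaining sellers stay on the incumbent.

Our explicit thresholds assume that conflicts are ignored. Finding their counterparts for large experiments with actual merging rules remains open, as does the sharp value of $p_0$ in Theorem 1.

## References

- *Algorithm Adaptation Bias in Recommendation System Online Experiments* (2025). arXiv:2509.00199.
- Bottou, L., et al. (2013). Counterfactual reasoning and learning systems. *JMLR* 14.
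- Dhaouadi, W., et al. (2023). Price experimentation and interference. arXiv:2310.17165.
- Ha-Thuc, V., et al. (2020). A counterfactual framework for seller-side A/B testing on marketplaces. *SIGIR*.
- Johari, R., Li, H., Liskovich, I., Weintraub, G. (2022). Experimental design in two-sided platforms: an analysis of bias. *Management Science* 68.
- Johari, R., Li, H., Murthy, A., Weintraub, G. (2024). When does interference matter? arXiv:2410.06580.
- Kushner, H., Whiting, P. (2004). Convergence of proportional-fair sharing algorithms under general conditions. *IEEE Trans. Wireless Communications* 3.
- Li, S., Wang, C., Wang, J. (2025). Choosing the better bandit algorithm under data sharing. arXiv:2507.11891.
- Liao, L., et al. (2024). Interference among first-price pacing equilibria. arXiv:2402.07322.
- Liu, M., Mao, J., Kang, K. (2021). Trustworthy online marketplace experimentation with budget-split design. arXiv:2012.08724.
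- Nandy, P., Venugopalan, D., Lo, C., Chatterjee, S. (2021). A/B testing for recommender systems in a two-sided marketplace. *NeurIPS*.
- Shen, Y., Yan, Y., Li, W., Zhu, C. (2026). The price of isolation. arXiv:2608.04432.
- Si, N. (2023). Tackling interference induced by data training loops in A/B tests. Preprint.
- Smith, H. L. (1995). *Monotone Dynamical Systems*. AMS.
- Wang, Y., Ba, S. (2023). Producer-side experiments based on counterfactual interleaving designs for online recommender systems. arXiv:2310.16294.
- Zhan, R., Han, S., Hu, Y., Jiang, Z. (2024). Estimating treatment effects under algorithmic interference. arXiv:2406.14380.
- Zhu, Z., Cai, Z., Zheng, L., Si, N. (2024). Seller-side experiments under interference induced by feedback loops in two-sided platforms. arXiv:2401.15811.

## A Proofs

**Preliminaries.** In (1), the larger arm has $dS_k^E/dt\le2\sum_x\mu_xe_k/m_k$, so its states are bounded on $[0,H]$. Hence every $Z_x^E$ is bounded below and all rates are bounded, uniformly in $p$. The vector field is locally Lipschitz in the states. The solution therefore exists, is unique, and is continuous in $p$.

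The same holds when the treated fraction depends on the type. Under independent assignment these fractions converge to $p$, and the estimator is bounded. This gives the convergence stated in Section 4.1.

We use Kamke's comparison theorem (Smith, 1995, Chapter 3). Suppose a vector field is continuous, locally Lipschitz in the state, and has each component nondecreasing in the other coordinates. Then a subsolution that starts below a solution stays below it, and a supersolution that starts above stays above. System (1) qualifies because each $Z_x^E$ decreases in every state.

Finally, let $F_k(s)=\int_{s_k}^s dw/\psi_k(w)$. Its inverse $G_k$ is defined on $[0,\infty)$. Put $h_k=\psi_k\circ G_k$, so that $h_k$ is continuously differentiable with $h_k'<0$.

**Proof of Proposition 1.** We have $Z_x^T\le aZ_x^C$, so $\hat e_k^T/Z_x^T\ge\hat e_k^C/Z_x^C$. Integrating (1) gives $F_k(S_k^T)\ge F_k(S_k^C)$, which is the lower bound. The same inequality shows that $(S^{GT},S^{GT})$ is a supersolution of (1) and $(S^{GC},S^{GC})$ is a subsolution. This gives the upper bound. ∎

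**Proof of Theorem 1.** Exchanging $T$ with $C$ and $k$ with $\bar k$ turns system (1) at $p$ into system (1) at $1-p$. This proves $\mathrm{GTE}=0$ and the antisymmetry.

Define the clocks

$$\theta_k^E(t)=\int_0^t\sum_x\frac{\mu_xe_kv_k}{Z_x^E}\,ds .$$

They are the same for $k$ and $\bar k$, and (1) gives

$$S_k^T=G_k(\beta_k\theta_k^T),\qquad S_{\bar k}^C=G_k(\beta_k\theta_k^C).$$

In the naive design the arms have a common denominator. Their clocks agree, so the estimate is zero. For interleaving, it suffices to show that $\theta_k^T(H)<\theta_k^C(H)$ for every $k$.

From (1),

$$Z_x^T-Z_x^C=\sum_km_kv_k(\beta_k-\alpha_k)\big[p\,h_k(\beta_k\theta_k^T)+(1-p)h_k(\alpha_k\theta_k^C)\big].$$

Averaging the terms for $k$ and $\bar k$ yields

$$Z_x^T-Z_x^C=\sum_km_kv_k\big[(1-p)\,d_k(\theta_k^C)-p\,d_k(\theta_k^T)\big],\tag{4}$$

where

$$d_k(\theta)=\tfrac12(\beta_k-\alpha_k)\big(h_k(\alpha_k\theta)-h_k(\beta_k\theta)\big).$$

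If $\alpha_k=\beta_k$, then $d_k=0$. Otherwise $d_k(0)=0$, $d_k'(0)>0$, and $d_k>0$ on $(0,\infty)$.

Let $p<1/2$. By (4), $Z_x^T(0)=Z_x^C(0)$. Hence $\theta_k^E(t)=c_kt+o(t)$, with the same $c_k>0$ in both arms. Substituting in (4) gives $Z_x^T-Z_x^C=(1-2p)C_xt+o(t)$ with $C_x>0$. For small $t>0$ we therefore have $Z_x^T>Z_x^C$ and $\theta_k^T<\theta_k^C$.

*Part 1.* Here $\theta_k^E=e_kv_k\tau^E$, where $\tau^E=\int_0^t\mu/Z^E$. Suppose $\tau^C-\tau^T$ first returns to zero at $t_1>0$. At that time, (4) gives

$$Z^T-Z^C=(1-2p)\sum_km_kv_kd_k(\theta_k^C)>0.$$

So $\tau^C-\tau^T$ has a positive derivative at $t_1$. This is impossible for a function that reaches zero from above.

*Part 2.* Since $Z_x^T\le AZ_x^C$, we have $\theta_k^C\le A\theta_k^T$. Let $\bar\theta$ bound all clocks on $[0,H]$, uniformly in $p$, and put

$$\Lambda=\sup\left\{\frac{d_k(\theta)}{d_k(\theta')}:\ \alpha_k\ne\beta_k,\ \ 0<\theta\le\theta'\le\min(A\theta,\bar\theta)\right\}.$$

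When $\alpha_k\ne\beta_k$, the function $d_k(\theta)/\theta$ extends to a positive continuous function on $[0,\bar\theta]$. Hence $1\le\Lambda<\infty$.

Let $p<1/(1+\Lambda)$, and suppose $t_1\le H$ is the first positive time at which $Z_x^T=Z_x^C$ for some $x$. Then $\theta_k^T(t_1)<\theta_k^C(t_1)$ for all $k$. By (4), at $t_1$,

$$Z_x^T-Z_x^C\ge(1-p-p\Lambda)\sum_km_kv_kd_k(\theta_k^C)>0,$$

a contradiction. So $Z_x^T>Z_x^C$ throughout $(0,H]$, and the clocks are ordered as required.

For exponential and power rules, $h_k(y)=b(1+b'y)^{-\eta}$ with $b,b'>0$. The exponent is $\eta=1$ in the first case and $\eta=\gamma_k/(1+\gamma_k)$ in the second. Since $\eta\le1$, the function $y^2|h_k'(y)|$ is increasing. Therefore

$$\theta\,d_k(\theta)=\tfrac12(\beta_k-\alpha_k)\int_{\alpha_k}^{\beta_k}\theta^2|h_k'(w\theta)|\,dw$$

is nondecreasing in $\theta$. This gives $\Lambda\le A$. ∎

**Proof of Lemma 1.** Take the $(1+\gamma)$-th root of (2) and view it as a fixed-point equation for $\log Y$. Changing every $\log Y_j^E$ by at most $\rho$ changes every $\log z_x^E$ by at most $\gamma\rho$. The map is thus a sup-norm contraction with constant $\gamma/(1+\gamma)$. Its fixed point is unique and depends continuously on $p$ and $m$, even where some $m_k$ vanishes.

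At the state $(t+c)Y$, the right side of (1) equals

$$(Y_k^E)^{-\gamma}\sum_x\frac{\mu_x\hat e_k^E(x)}{z_x^E+R_x\big[(\frac{t+c}{t+1})^\gamma-1\big]}.$$

This is at most $Y_k^E$ if $c\ge1$, and at least $Y_k^E$ if $0<c\le1$. Choose $0<c_1\le1\le c_2$ with $c_1Y\le S(0)\le c_2Y$. Comparison gives $(t+c_1)Y\le S(t)\le(t+c_2)Y$. ∎

**Proof of Theorem 2.** Without a reserve, either launch gives every request to a seller. Hence $\mathrm{GTE}=0$.

*Part 1.* Multiply (2) by $m_k[p(Y_k^T)^{-\gamma}+(1-p)(Y_k^C)^{-\gamma}]$ and sum over $k$. The right side becomes $\sum_x\mu_x=1$. For $E=T$ and $E=C$ respectively, we obtain

$$\sum_km_kY_k^C\big[pu_k+(1-p)u_k^{1+\gamma}\big]=1,\qquad
\sum_km_kY_k^C\big[pu_k^{-\gamma}+1-p\big]=1.$$

The first bracket minus the second is

$$(1+\gamma)(u_k-1)+(1-p)f(u_k)-p\tilde f(u_k).$$

Since $\delta(p)=\sum_km_kY_k^C(u_k-1)$, subtracting the two equations gives (3).

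*Part 2.* The ratio $z_x^T/z_x^C$ is a weighted average of the ratios $\hat e_j^T(x)/\hat e_j^C(x)$. Thus $\hat e_k^T/z_x^T\ge L^{-1}\hat e_k^C/z_x^C$ for every $k$ and $x$. By (2), $u_k\ge u_L$.

Let $c=f(u_L)/\tilde f(u_L)$, so that $p^*=c/(1+c)$, and put $\Phi=f-c\tilde f$. Both $f$ and $\tilde f$ vanish to second order at $1$, and $f''(u)=u^{1+2\gamma}\tilde f''(u)$ with $\tilde f''>0$. By Taylor's formula with integral remainder, $c=w^{1+2\gamma}$ for some $w\in(u_L,1)$.

It follows that $\Phi$ is strictly concave on $(0,w)$ and strictly convex on $(w,\infty)$. Convexity and $\Phi(1)=\Phi'(1)=0$ give $\Phi>0$ on $[w,\infty)\setminus\{1\}$. Concavity and $\Phi(u_L)=0$ then give $\Phi>0$ on $(u_L,w)$.

For $p\le p^*$ we have $(1-p)f-p\tilde f\ge(1-p^*)\Phi$. So (3) gives $\delta(p)\le0$, and equality forces every $u_k\in\{u_L,1\}$. In that case $\sum_km_kY_k^C(u_k-1)=0$ forces every $u_k=1$. The common vector $Y^T=Y^C$ then solves the equations of both launches. By uniqueness $Y^{GT}=Y^{GC}$, which is excluded.

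The claim for $p\ge1-p^*$ follows by exchanging the algorithms.

*Part 3.* Take one request class and two types with masses $\varepsilon$ and $1-\varepsilon$. Let $\hat e^C=(1,1)$ and $\hat e^T=(1/L,1)$. As $\varepsilon\to0$, the vector $Y$ converges to a positive limit, and $z^C-z^T=O(\varepsilon)$. Hence $u_2=1+O(\varepsilon)$ and $u_1=u_Lu_2$. The second type contributes $O(\varepsilon^2)$ to (3), so

$$(1+\gamma)\delta(p)=\varepsilon Y_1^C\big[p\tilde f(u_L)-(1-p)f(u_L)\big]+O(\varepsilon^2).$$

For $p>p^*$, this is positive when $\varepsilon$ is small.

Since $c=w^{1+2\gamma}<1$, we have $p^*<1/2$. For the lower bound, the function $f(u)-u^{1+\gamma}\tilde f(u)$ vanishes at $1$. Its derivative is

$$(2+\gamma)\big[(1+\gamma)u^\gamma-1-\gamma u^{1+\gamma}\big],$$

which is nonpositive by the weighted AM–GM inequality. Hence $c\ge u_L^{1+\gamma}=1/L$. For $\gamma=1$ we have $f(u)=u\tilde f(u)$, so $c=L^{-1/2}$.

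*Part 4.* At $p=0$ we have $Y^C=g$ and $q_k=g_k^{-\gamma}\sum_x\mu_x\hat e_k^T/z_x^T$. Equation (2) reads $(Y_k^T)^{1+\gamma}=g_k^\gamma q_k$. Since $\sum_km_kg_k=1$, the formula follows. ∎

**Proof of Remark 1.** Put $b_k^E=\sum_x\mu_x\hat e_k^E/Z_x^E$. For both $E$,

$$\sum_km_kb_k^E\big[p\psi_k(S_k^T)+(1-p)\psi_k(S_k^C)\big]=1.$$

Therefore

$$\frac{d}{dt}\sum_km_k(S_k^T-S_k^C)=\sum_km_k\big(\psi_k(S_k^T)-\psi_k(S_k^C)\big)\big((1-p)b_k^T+pb_k^C\big).$$

Now substitute $S_k^T-S_k^C=(q_k^0-g_k^0)t+o(t)$, $b_k^T(0)=q_k^0/\psi_k(s_k)$ and $b_k^C(0)=g_k^0/\psi_k(s_k)$, and integrate. ∎

**Proof of Theorem 3.** Take one request class and $R=1$. Prescribe positive traffic shares $\sigma_k^E$ for the launch of each algorithm, leaving the reserve $r^E=1-\sum_k\sigma_k^E>0$. Set

$$\hat e_k^E=(\sigma_k^E/m_k)^{1+\gamma}/r^E.\tag{5}$$

Substitution in (2) shows that $Y_k^{GT}=\sigma_k^T/m_k$ and $Y_k^{GC}=\sigma_k^C/m_k$.

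In the experiment, (2) gives $Y^T=Y^{GT}/U$ and $Y^C=Y^{GC}/V$, where $U^{1+\gamma}=r^Tz^T$ and $V^{1+\gamma}=r^Cz^C$. Explicitly,

$$\begin{aligned}
U^{1+\gamma}&=r^T+p(1-r^T)U^\gamma+(1-p)D_+V^\gamma,\\
V^{1+\gamma}&=r^C+(1-p)(1-r^C)V^\gamma+pD_-U^\gamma,
\end{aligned}\tag{6}$$

with $D_+=\sum_k\sigma_k^T(\sigma_k^T/\sigma_k^C)^\gamma$ and $D_-=\sum_k\sigma_k^C(\sigma_k^C/\sigma_k^T)^\gamma$. For a market without a reserve, as in Market A, omit the divisor in (5); then (6) holds with $r^T=r^C=0$.

Choose $m=(\frac12,\frac12)$, $\sigma^C=(\eta,\frac12-\eta)$ and $\sigma^T=(\frac14,\frac12)$, with $0<\eta<\frac14$. Both types gain, both scores rise, and the sellers' total share grows from $\frac12$ to $\frac34$. The reported ratio is $\frac32\rho$, where $\rho=V/U$.

Since $D_-\le1-r^C$ and $r^C=\frac12$, the second equation of (6) gives

$$\tfrac12\le V^{1+\gamma}\le\max(1,U,V)^\gamma.$$

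In particular $V^\gamma\ge\frac12$. The first equation then gives

$$\rho^{-(1+\gamma)}\ge\frac{(1-p)D_+V^\gamma}{\max(1,U,V)^\gamma}\ge(1-p)D_+\min\big(\tfrac12,\rho^\gamma\big).$$

As $\eta\to0$ we have $D_+\to\infty$, which forces $\rho\to0$. ∎

**Proof of Proposition 2.** Each request has one slot, and the other group contains at least half of each type. Its states are therefore bounded, and the denominators $Z_x^E$ are bounded below. Measured sellers are displayed only when they top their own ranking, so their states are bounded too. Hence all paced scores, before noise, lie within a factor $B$ of one another, uniformly in $N,p,c$.

A treated seller tops a given ranking with probability at most $Bp$. The merging rule therefore changes the rate of each seller in the other group by $O(p)$.

Suppose seller $i$ tops Ranking T and seller $j\ne i$ tops Ranking C. Then $1/\xi_i$ and $1/\xi_j$ are both at most $BW$, where $W=\min_{l\ne i,j}1/\xi_l$ and the minimum is over sellers. The variables $1/\xi_l$ are independent unit exponentials. This event thus has probability at most

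$$B^2\,\mathbb E W^2=\frac{2B^2}{(N-2)^2}.$$

Requests arrive at rate $O(N)$. Summing over opponents, conflicts change a treated seller's rate by $O(c)$ and a control-group seller's rate by $O(p)$.

The dynamics of all three groups are therefore an $O(p+c)$ perturbation of (1) at $p=0$. Grönwall's inequality finishes the proof. ∎

**Proof of Proposition 3.** The function $\varphi$ increases from $0$ to $\infty$, so the cutoffs are unique. They are locally Lipschitz in the states by the implicit function theorem. The preliminary bounds carry over, so the estimator is continuous in $p$. Symmetry gives $\mathrm{GTE}=0$. It remains to prove strict negativity at $p=0$.

Take $k$ with $\alpha_k<\beta_k$. The states $S_k^C$ and $S_{\bar k}^C$ solve the same scalar equation with multipliers $\alpha_k$ and $\beta_k$. Hence $S_k^C<S_{\bar k}^C$ for $t>0$. Write $y=v_k\psi_k(S_k^C)/Z_x^C$ and $\bar y=v_k\psi_k(S_{\bar k}^C)/Z_x^C$, so that $y>\bar y$. Strict convexity of $w\mapsto\varphi(e^w)$ gives

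$$\varphi(\beta_ky)+\varphi(\alpha_k\bar y)>\varphi(\alpha_ky)+\varphi(\beta_k\bar y).$$

The left side is this pair's contribution to Ranking T at the cutoff $Z_x^C$. The right side is its contribution to Ranking C. Summing over pairs shows that $Z_x^T>Z_x^C$ for every $x$ and $t>0$.

For every $k$, the states $S_k^T$ and $S_{\bar k}^C$ solve the same scalar equation, the former with strictly larger cutoffs. So $S_k^T(H)<S_{\bar k}^C(H)$, and summing over $k$ proves the claim. ∎

**Proof of Proposition 4.** We have $I_k^E=\mu_x\hat e_k^E\psi_k(S_k^E)/Z_x^E$, $O_k^E=e_kI_k^E$ and $J^E=\mu_xR_x/Z_x^E$. After substitution, both $Z_x^E$ and $\psi_k(S_k^E)$ cancel, leaving

$$\frac{d\tilde S_k}{dt}=\sum_x\frac{\mu_xe_k\hat e_k^E\psi_k(\tilde S_k)}{R_x+\sum_jm_j\hat e_j^E\psi_j(\tilde S_j)}.$$

This is the equation for the launch of algorithm $E$, whose solution is unique. ∎
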